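# Search-based Annotation with a Regression-based Kernel Metric: An Exact Condition for Uniform Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based image annotation learns a metric from tagged images and then lets the same images vote on the tags of a query. The known guarantee for regression based kernel metric learning (RKML) concerns the learned operator and says nothing about this vote. We determine when the vote is correct. Fix a vocabulary of $m$ tags, and consider all bounded kernels and all tag probabilities in a ball of the kernel's Hilbert space. With $n$ images, and with the rank $r$ and the number of neighbors $k$ set in advance, RKML is uniformly consistent if and only if $n/k\ll r\ll k\ll n$. Its best worst-case error is $n^{-1/(2m+4)}$, up to a factor $\sqrt{\ln n}$. If a ridge penalty replaces the rank constraint, no choice of parameters is uniformly consistent. If the Nyström kernel is used for both training and queries, the error falls to order $n^{-1/(m+2)}$ for $m\ge3$, which is the rate of search under the ideal metric. The main tool is a bound on the bias of selecting data through a low-dimensional linear summary of their own labels.

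## 1. Introduction

A search-based annotator finds the training images nearest to a query and reports their most frequent tags. Feng, Jin and Jain [8] proposed to learn the metric for this search by regressing tag similarities on a kernel. Their algorithm, RKML, has a closed form. It limits overfitting by truncating the kernel matrix to rank $r$, and it saves time by the Nyström method. Their guarantee bounds the error of the learned operator under an eigengap condition.

The quantity of interest, however, is the accuracy of the annotation, and a good operator does not ensure it. Each training image is used twice: its tags help to place it in the learned space, and it then votes with those tags. Neighbors depend only on the order of distances, so an arbitrarily small displacement can decide who votes.

In this paper, we analyze learning and search together. We fix the vocabulary and assume a bounded kernel whose Hilbert space contains the tag probabilities. We assume nothing about the feature dimension, the eigenvalues or the distribution of images. There are three findings. First, rank truncation gives a uniformly consistent vote exactly when $n/k\ll r\ll k\ll n$. In particular, it needs far more than $\sqrt n$ neighbors. Second, a ridge penalty is never uniformly consistent. The top tag can be almost always wrong while the learned operator converges to the optimal one. Third, the Nyström step improves the statistical rate as well as the running time. For $m\ge3$ it reduces the number of images needed for worst-case error $\varepsilon$ from at least order $\varepsilon^{-(2m+4)}$ to order $\varepsilon^{-(m+2)}$.

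## 2. Related Work

We discuss the work closest to our results and then the sources of our techniques.

**Nearest Neighbor Search.** The classical consistency theory [20, 7] requires neighbors to be chosen without reference to their labels. Hatko [12] treats families of data-dependent norms and gives an example where label-dependent weights fail. Bax, Weng and Tian [3] prove dimension-free error bounds for a fixed metric and leave metric selection open. Search can fail in infinite dimension even without learning [5], and high-dimensional data contain *hubs* that are neighbors of many queries [17]. Our failures occur in a learned space of fixed dimension.

**Learned Metrics and Scores.** Generalization bounds for metric learning, such as [13, 23], control pairwise losses or classifiers of bounded complexity. Conn and Li [6] select a bandwidth matrix by cross-validation with a fixed number of folds. Regression on estimated covariates is analyzed in [14] under smoothness conditions. The bias of grouping units by their own fitted values is known in econometrics [1], and its extreme form is data piling [2]. Nyström sampling is known to regularize kernel regression and to match the rates of the full kernel [18]. We know of no earlier necessary and sufficient condition for search after kernel regression on the same sample.

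**Techniques.** We bound selection bias by entropy, as in [19]. We strengthen this bound by the weak regularity argument [10, 22] and by extracting Bernoulli components from independent summands [16]. The idea that independent records hide one another appears in noiseless privacy [4].

## 3. Annotation by Search with a Learned Kernel Metric

Let $(\mathbf x_i,\mathbf y_i)$, $i\le n$, and a test pair $(\mathbf x,\mathbf y)$ be i.i.d., with $\mathbf y\in\{0,1\}^m$. Let $g(\mathbf x)=\mathbb E[\mathbf y\mid\mathbf x]$. Let $\kappa$ be a measurable kernel with separable Hilbert space $\mathcal H_\kappa$, and put $\phi(\mathbf x)=\kappa(\mathbf x,\cdot)$. Write $K$ for the kernel matrix, $Y$ for the $n\times m$ tag matrix, and $\Phi(\mathbf x)=(\kappa(\mathbf x,\mathbf x_i))_{i\le n}$. The Euclidean norm is $|\cdot|$, and $a\ll b$ means $a/b\to0$. Positive constants $c,C,n_0$ depend only on $m$.

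### 3.1. The Metric and the Vote

As in the analysis of [8], the semantic similarity is $YY^\top$. RKML learns the operator $\widehat T$ with coefficient matrix $K_r^\dagger YY^\top K_r^\dagger$, where $K_r$ is a best rank-$r$ approximation of $K$, chosen without using the tags. Equivalently,
$$\widehat T=\sum_{t=1}^m\hat g_t\otimes\hat g_t,\qquad \hat g(\mathbf x)=Y^\top K_r^\dagger\Phi(\mathbf x).\tag{1}$$
The learned distance is therefore $|\hat g(\mathbf x)-\hat g(\mathbf x')|$. The optimal operator $T_*=\sum_tg_t\otimes g_t$ gives the *ideal distance* $|g(\mathbf x)-g(\mathbf x')|$.

Let $N$ index the $k$ training images nearest to $\mathbf x$. To break ties, each image receives an independent uniform number $u\in[0,1]$, and smaller $|u-u_j|$ is preferred. The vote and its error are
$$v=\frac1k\sum_{j\in N}\mathbf y_j,\qquad \mathrm{err}=\mathbb E\,|v-g(\mathbf x)|.$$
By Cauchy–Schwarz, the expected precision of the top $t$ voted tags is within $\sqrt{2/t}\,\mathrm{err}$ of the best possible.

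### 3.2. Theoretical Guarantee of the Vote

We use the assumption of [8], extended to allow noisy tags and given a fixed radius:
$$\mathbf{A1}:\qquad \kappa(\mathbf x,\mathbf x)\le1\ \text{ for all }\mathbf x,\qquad \|g_t\|_{\mathcal H_\kappa}\le2,\quad t=1,\dots,m.$$
Let $\mathrm{Err}$ be the supremum of $\mathrm{err}$ over all kernels and distributions satisfying **A1**. A method is *uniformly consistent* if $\mathrm{Err}\to0$. All tuning parameters are set before seeing the data.

**Theorem 1.** *Let $n\ge n_0$ and $1\le r,k\le n$, and put*
$$\Psi=\sqrt{\frac rk}+\sqrt{\frac n{rk}}+\Big(\frac kn\Big)^{1/m}.$$
*The worst-case error of RKML (1) under* **A1** *satisfies*
$$c\min\{1,\Psi\}\ \le\ \mathrm{Err}\ \le\ C\,\Psi\sqrt{\ln(2+1/\Psi)}.$$
*Hence, for fixed $m$, RKML is uniformly consistent if and only if $n/k\ll r\ll k\ll n$.*

The lower bound is proved in Section 4 and the upper bound in the supplement.

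**Remark.** The first term of $\Psi$ measures how far images are selected for their own tag noise. The second comes from groups of about $k$ images that truncation misplaces and that then become hubs. The third is the radius of an ideal neighborhood. The minimum of $\Psi$ has order $n^{-1/(2m+4)}$, attained at $r\asymp\sqrt n$ and $k\asymp n^{(m+4)/(2m+4)}$. The scores $\hat g(\mathbf x)$ themselves converge in probability whenever $1\ll r\ll n$, by (8) below. The narrower window is caused by the search.

Counting the possible neighbor sets would replace the first term by $\sqrt{(r/k)\ln(en/r)}$, which does not give the exact condition. Removing this logarithm is delicate because tags are discrete, and one real linear combination can encode all of them. We use the following result.

**Theorem 2.** *Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Fix $\psi_j\in\mathbb R^D$, $c_j\in[-1,1]$, and polynomials $p_j$ of degree at most two on $\mathbb R^D$. Put $W=\sum_j\sigma_j\psi_j$, and let $N$ index the $k$ smallest values $p_j(W)$, with ties broken by a fixed order. If $1\le D\le k\le n$, then, with an absolute constant $C$,*
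$$\mathbb E\Big|\frac1k\sum_{j\in N}\sigma_jc_j\Big|\le C\Big(\sqrt{\frac Dk\ln\frac{2k}D}+\frac{\ln 2n}{k^{1/3}}\Big).$$

### 3.3. Other Implementations

#### 3.3.1 Replacing the Rank by a Ridge Penalty

The usual alternative to (1) is $\hat g(\mathbf x)=Y^\top(K+\lambda I)^{-1}\Phi(\mathbf x)$.

**Theorem 3.** *(a) For $n\ge n_0$, every $\lambda>0$ and every $k\le n$, the ridge metric has $\mathrm{Err}\ge c$.*

*(b) Fix $\varepsilon\in(0,1/2)$ and sequences $\lambda_n>0$ and $k_n\ll n$. There is a single distribution, with $27$ tags and an RBF kernel on a subset of Hilbert space, that satisfies* **A1** *and has the following properties. The best tag has precision $1-\varepsilon$, but the expected precision of the top voted tag tends to $\varepsilon$ along a subsequence. If $\sqrt n\ll\lambda_n\ll n$, then nevertheless $\widehat T\to T_*$ in spectral norm, in probability.*

#### 3.3.2 Using the Nyström Kernel

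Take $\mathbf x_1,\dots,\mathbf x_{n_s}$ as landmarks, and let $\mathcal V$ be the span of their feature vectors. By *Nyström RKML* we mean (1) with $r=n_s$ and with $\phi$ replaced by its projection on $\mathcal V$, for queries as well as training images. Each $\hat g_t$ is then the least squares fit from $\mathcal V$ to all $n$ images. All $n$ images also vote.

**Theorem 4.** *Let $\kappa(\mathbf x,\mathbf x)\le1$, $1\le n_s\le n/2$ and $1\le k\le n$. For every distribution and every $f\in\mathcal H_\kappa^m$, Nyström RKML satisfies*
$$\mathrm{err}\le C\Big(\|f-g\|_{L^2}+\frac{\|f\|}{\sqrt{n_s}}+(1+\|f\|)\sqrt{\frac{n_s\ln n}n}+\frac1{\sqrt k}+\Big(\frac kn\Big)^{1/m}\Big),$$
*where $\|f\|^2=\sum_t\|f_t\|^2_{\mathcal H_\kappa}$.*

**Remark.** Under **A1**, take $f=g$, $n_s\asymp\sqrt n$ and $k\asymp n^{2/(m+2)}$. For $m\ge3$ this gives $\mathrm{Err}\le Cn^{-1/(m+2)}$. Section 4.1 shows that the ideal metric has no better worst-case order for any $k$. Without **A1**, the vote is consistent whenever $\mathcal H_\kappa$ is dense in $L^2$, $1\ll n_s\ll n/\ln n$ and $1\ll k\ll n$.

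## 4. Hard Instances

We describe an instance by its feature vectors $\phi$ and a vector $w_*$ with $g_1=\langle w_*,\phi\rangle$. Unless stated otherwise, the other tags never occur, and we call $\hat g_1$ the *score*. We allow $|\phi|^2\le2$ and $|w_*|^2\le2$. Halving the kernel then gives **A1**, leaves (1) unchanged, and only rescales $\lambda$.

The vectors $e_0,e_1,\dots$ are orthonormal. The symbol $\zeta$ denotes a *private direction*, drawn for each image uniformly from $n^3$ further orthonormal vectors. These are distinct across the sample and the query with probability $1-O(1/n)$. For fixed $n$, the types and tags have finitely many outcomes, so a small parameter can be chosen to work for all outcomes at once.

### 4.1. The Number of Neighbors

Suppose $k>n/100$. Take $\phi=g_1\in\{0,1\}$, equal to one with probability $1/400$. With high probability fewer than $k/2$ training images carry the tag, so every metric has $\mathrm{err}\ge c$. Next, a constant $\phi$ with $g_1=1/2$ gives $\mathrm{err}\ge c/\sqrt k$. For the rest of the proof of Theorem 1 we may thus assume $k_0\le k\le n/100$, where $k_0$ is a large constant.

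Now use all $m$ tags, with $\phi(\mathbf x)=g(\mathbf x)=\mathbf x\in\mathbb R^m$. Spread half of the mass evenly over the standard basis. Spread the rest evenly over $\lfloor n/(4k)\rfloor$ sites in $[0,1/(4\sqrt m)]^m$, at mutual distance at least $h\asymp(k/n)^{1/m}$. Each site consists of two points at distance $h/10$, with $1/10$ and $9/10$ of its mass.

With probability at least $1/40$, the query is a light point, its site has at least $k$ training images, and at most $k/2$ of these are light. The ideal neighbors then lie in that site, and at least half are heavy. The conditional bias of their vote is at least $h/20$. Thus the ideal metric has $\mathrm{Err}\ge c\max\{k^{-1/2},(k/n)^{1/m}\}\ge cn^{-1/(m+2)}$.

If $r\ge m$, then $\hat g(\mathbf x)=\hat B\mathbf x$ is the least squares fit. Hoeffding's inequality gives $\|\hat B-I\|\le1/2$ outside probability $Ce^{-cn}$. RKML then selects the same neighbors, so $\mathrm{Err}\ge c(k/n)^{1/m}$. If $r<m$, the second term of $\Psi$ exceeds a constant, and the next subsection suffices.

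It remains to treat the larger of the first two terms of $\Psi$.

### 4.2. A Small Rank: $r\le\sqrt n$

For $r\le2$, put mass $1/2$ on $e_0/2$ and mass $1/4$ on each of $e_1,e_2$, with $w_*=e_0$. With high probability $\hat g=0$. Neighbors chosen by the tie rule alone give mean vote $1/4$, while $g_1\in\{0,1/2\}$. Hence $\mathrm{err}\ge c$.

For $r\ge3$, let $\Delta^2=\min\{1/4,\,n/(300rk)\}$ and $w_*=e_1+e_2$, and let $\gamma>0$ be small.

| Type | $\phi$ | Mass | $g_1$ |
|---|---|---|---|
| $a$ | $e_0+\zeta$ | $1/4$ | $0$ |
| $b$ | $e_0+e_1$ | $1/4$ | $1$ |
| $h$ (hub) | $\gamma e_1+\Delta e_2$ | $2k/n$ | $\gamma+\Delta$ |
| dummy | one of $e_3,\dots,e_r$, uniformly | the rest | $0$ |

With probability at least $1/2$, private directions are distinct, the type counts satisfy $n_a,n_b\ge n/5$ and $k\le n_h\le3k$, and each dummy direction occurs at least $n/(4r)$ times. Fix such a sample and its tag vector $y$.

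At $\gamma=0$, the matrix $K$ acts on the plane spanned by the indicators $\mathbf 1_a,\mathbf 1_b$ as
$$\begin{pmatrix}n_a+1&n_b\\ n_a&2n_b\end{pmatrix}.$$
Both eigenvalues are at least determinant over trace, hence at least $n/75$. The dummies give $r-2$ eigenvalues of at least $n/(4r)$. The others are $0$, $1$ and $\mu=n_h\Delta^2\le n/(100r)$. So the top-$r$ projector $P$ retains exactly the plane and the dummy indicators. Training scores are $1$ on type $b$ and $0$ elsewhere. Solving the $2\times2$ system shows that a type-$a$ query has score $1/(n_a+2)$.

The spectral gap makes $P$ smooth in $\gamma$. At zero, $K'=\mathbf 1_h\mathbf 1_b^\top+\mathbf 1_b\mathbf 1_h^\top$, and first-order perturbation gives
$$P'=z\mathbf 1_h^\top+\mathbf 1_hz^\top,\qquad z=z_a\mathbf 1_a+z_b\mathbf 1_b,\quad (K-\mu I)z=\mathbf 1_b.$$
Positive definiteness on the plane gives $z_b>0$. The equation $(n_a+1-\mu)z_a+n_bz_b=0$ gives $z_a<0$.

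The training scores are $Py$. Hubs therefore score $\gamma n_bz_b+O(\gamma^2)$, type $a$ scores at most $O(\gamma^2)$, and dummies score zero. For small $\gamma$, the hubs are strictly nearest to a type-$a$ query. The tie rule picks $k$ of them, and their mean vote exceeds $\Delta$, although $g_1=0$ at the query. Thus $\mathrm{Err}\ge c\Delta$.

### 4.3. A Large Rank: $r>\sqrt n$

For $r>2n/3$, put half of the mass on $\phi=0$ and half on $e_0+\zeta$, with $w_*=e_0/3$. With high probability $K$ has rank at most $r$, training scores equal tags, and a query of the second type scores below $1/2$. Its vote is zero, so $\mathrm{err}\ge c$.

For $r\le2n/3$, let $q=\lfloor c_0\min\{r,k\}\rfloor$ for a small constant $c_0$. Take $w_*=e_0/2$ and the following types, with the group $l$ uniform on $\{1,\dots,q\}$.

| Type | $\phi$ | Mass |
|---|---|---|
| dummy | $\zeta/2$ | $0.7$ |
| bulk | $e_0+\epsilon\zeta$ | $0.1$ |
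| anchor of group $l$ | $e_l$ | $0.1$ in total |
| hub of group $l$ | $(1-\gamma)e_0+\delta e_l$ | $k/(2n)$ in total |
| filler | $(1-\gamma)e_0$ | the rest |

Let $\bar y$ be the mean tag over bulk images, hubs and fillers. Outside probability $C(1/n+e^{-ck})$, private directions are distinct, $\bar y>0$, and there are at least $r$ dummies, at least $k$ fillers and at most $k$ hubs. Fix such an outcome. Group $l$ has $a_l$ anchors and a set $H_l$ of hubs. Put $S_l=\sum_{j\in H_l}(y_j-\bar y)$.

Let $\Lambda=\sum\phi_i\phi_i^\top$ and $b=\sum y_i\phi_i$, summed over non-dummies. At $(\epsilon,\gamma,\delta)=0$, the matrix $\Lambda$ has at most $q+1\le r$ nonzero eigenvalues, all at least one. For small parameters, truncation retains their continuations. It spends the remaining rank on dummies, whose eigenvalue is $1/4$ and whose tags vanish.

The score is thus $\langle w,\phi\rangle$, where $w$ is smooth in the parameters and $\Lambda w=\Pi b$, with $\Pi$ the retained projector. Write $w_l=\langle w,e_l\rangle$. At zero, $w=\bar ye_0$. A bulk query has score $w_0$. We need two facts.

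*Bulk training images are displaced from the query.* Let $\gamma=\delta=0$ and let $\epsilon>0$ be small. The kernel block of bulk images, hubs and fillers has positive entries, and only its Perron vector is retained. So the coefficients $\alpha=K_r^\dagger y$ are positive on this block. Bulk image $i$ has score $w_0+\epsilon^2\alpha_i\ne w_0$.

*Hubs are displaced according to their tags.* For $l\ge1$ we have $w_l=0$ whenever $\delta=0$. Suppose $a_l\ge1$. Differentiate $\Lambda w=\Pi b$ in $\delta$ at zero and take the $e_l$ coordinate. Both $e_l$ and $b$ lie in the range of $\Pi$, and $\Pi\Pi'\Pi=0$. We obtain $|H_l|\bar y+a_lw_l'=\sum_{j\in H_l}y_j$. Hence, as the parameters tend to zero,
$$w_l=\delta\,(S_l/a_l+o(1)).$$

Choose $\epsilon$, then $\gamma\le n^{-2}$, then $\delta$ sufficiently small. Fillers are at distance $\gamma w_0$ from a bulk query, hubs are at distance $\gamma w_0-\delta w_l$, and all other images are farther away. Call a hub exceptional if its group has $a_l=0$ or $S_l=0$, and let $Z$ count these hubs. Every other hub is selected exactly when $S_l>0$. Therefore
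$$k(v_1-\bar y)\ge\sum_lS_l^+-2Z-\max_{k'\le k}\Big|\sum_{\text{first }k'\text{ fillers}}(y_j-\bar y)\Big|,\tag{2}$$
where fillers are listed in tie-breaking order.

The noisy tags are independent fair coins, up to total variation $1/n$. Replacing $\bar y$ by $1/2$ in (2) costs $O(k/\sqrt n)$ in expectation. The size $|H_l|$ is binomial with mean $k/(2q)\ge1/2$, so each positive part then has mean at least $c\sqrt{k/q}$. The maximum has mean $O(\sqrt k)$ by Doob's inequality.

A given hub has no anchor with probability at most $e^{-n/(20q)}$. Given the hub tags, $S_l=0$ fixes the number of ones among bulk images and fillers, so it has probability $O(n^{-1/2})$. By Cauchy–Schwarz, the excluded outcomes cost $O(\sqrt k)$. Altogether,
$$\mathrm{err}\ge c\sqrt{q/k}-C\big(k^{-1/2}+e^{-n/(20q)}\big).$$
Here $e^{-n/(20q)}\le20q/k\le20\sqrt{c_0}\sqrt{q/k}$. Taking $c_0$ small, and then $k_0$ and $n_0$ large, gives $\mathrm{Err}\ge c\min\{1,\sqrt{r/k}\}$. This completes the lower bound of Theorem 1. ∎

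### 4.4. The Ridge Penalty

We prove Theorem 3. For (a), Section 4.1 covers $k>n/100$. Otherwise take $\phi=e_0+\zeta$ and $w_*=e_0/3$. With high probability, the query scores $s=\sum_iy_i/(n+1+\lambda)<1/2$ and image $i$ scores $s+(y_i-s)/(1+\lambda)$. The vote is then zero, although $g_1=1/3$.

For (b), let the tags be independent of the image. With probability $\varepsilon$ the annotation is one *junk* tag. Otherwise it is one *good* tag together with one of five disjoint blocks of five tags, chosen uniformly. For $z$ on the segment $[0,g]$, the quantity $|\mathbf y|^2-2\langle\mathbf y,z\rangle$ is at most $1$ for the junk annotation and at least $2$ for the others. So junk is the strictly nearest annotation to every point close to this segment.

An image is an infinite sequence of independent letters, the $l$-th uniform on $M_l$ symbols. Given $1/2=\tau_0>\tau_1>\cdots\to0$, set $\kappa=1-\tau_l$ for sequences whose longest common prefix has length $l$, and $\kappa=1$ on the diagonal.

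This is an RBF kernel. Indeed, put $b_l=-\ln(1-\tau_l)$, assign orthonormal vectors to prefixes, and map $\mathbf x$ to $\sum_{l\ge1}\sqrt{(b_{l-1}-b_l)/2}\,e_{x^1\cdots x^l}$. Squared distances then equal $-\ln\kappa$. Also, $\kappa-1/2$ is a nonnegative combination of indicators of prefix agreement, and hence is positive semidefinite. So the constant $1$ has norm at most $\sqrt2$, and **A1** holds.

Start with $M_1=2$. Given $M_1,\dots,M_l$ and $\tau_0,\dots,\tau_{l-1}$, we choose a sample size $n=n_l$, then $\tau_l$, and put $M_{l+1}=n^3$. A *cell* is a prefix of length $l$. Suppose that all cells are occupied and that the $(l+1)$-th letters of the sample and query are distinct. The ridge equations show that a query and a training image in cell $a$ have scores
$$z_a\qquad\text{and}\qquad z_a+\frac{\tau_l}{\lambda_n+\tau_l}(\mathbf y_i-z_a).\tag{3}$$
The $z_a$ are the rows of $\Gamma\big(\Gamma+(\lambda_n+\tau_l)\,\mathrm{diag}(n_a)^{-1}\big)^{-1}\bar Y$. Here $\Gamma$ is the positive definite kernel matrix of the cells, with diagonal $1-\tau_l$, and $n_a$ and $\bar Y$ give the cell counts and mean tags.

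Evaluate this formula first at $\tau_l=0$. As $n\to\infty$, the following hold with probability tending to one.

1. Every cell has at least $k_n$ junk images.
2. The $z_a$ are distinct. Each difference is a nontrivial combination of independent cell means, whose largest atoms tend to zero.
3. Each $z_a$ is within $o(1)$ of $[0,g]$. With equal counts and exact means it lies on the segment, because $\mathbf 1$ is an eigenvector of $\Gamma$. The formula is continuous in the proportions and means, uniformly over $\lambda_n/n\in[0,\infty]$.

Choose $n_l>n_{l-1}$ so that these events, and the distinctness of the letters, fail with probability at most $1/l$. Then choose $\tau_l\in(0,\tau_{l-1}/2)$ so small that, in each of the finitely many good outcomes, the query's own cell comes first in (3) and junk comes first within it. All $k_n$ neighbors are then junk. This proves the claim about precision.

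Finally, let $\hat\Sigma=\sum_i\phi(\mathbf x_i)\otimes\phi(\mathbf x_i)$ and $\Sigma=\mathbb E\,\phi\otimes\phi$. By symmetry, $\Sigma g_t=\mu g_t$ with $\mu\ge1/2$. Substitute $n\mu g_t=\hat\Sigma g_t+(n\Sigma-\hat\Sigma)g_t$ into the last term of
$$\hat g_t-g_t=(\hat\Sigma+\lambda_n)^{-1}\Big(\sum_i(y_{it}-g_t(\mathbf x_i))\phi(\mathbf x_i)-\lambda_ng_t\Big).$$
This gives $\mathbb E\|\hat g_t-g_t\|\le C(\sqrt n/\lambda_n+\lambda_n/n+n^{-1/2})$, and so $\widehat T\to T_*$. ∎

## 5. Conclusions and Future Work

When the same images train a kernel metric and vote, the form of regularization decides the worst-case behavior under **A1**. A ridge penalty fails, rank truncation succeeds in an exact window of parameters, and the Nyström kernel attains the rate of the ideal metric for $m\ge3$.

These are worst-case results for a fixed vocabulary, and the constant in Theorem 4 grows exponentially with $m$. Theorem 1 does not cover parameters chosen by cross-validation. That case, growing vocabularies, and the remaining factor $\sqrt{\ln(2+1/\Psi)}$ are left open.

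## Supplement: Proofs of the Upper Bounds

We use four published results.

- **Sign patterns** (Warren's bound, in the form of [11]). If $M\ge D$, then $M$ polynomials of degree at most two on $\mathbb R^D$ take at most $(16eM/D)^D$ sign patterns in $\{-,0,+\}^M$.
- **Empirical distributions** [15]. The empirical distribution function of $s$ i.i.d. real variables has uniform error above $t$ with probability at most $2e^{-2st^2}$.
- **Finner's inequality** [9]. Let $F_i\ge0$ be functions of independent variables, each of which enters at most $L$ of the $F_i$. Then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^L)^{1/L}$.
- **Convex concentration** [21]. A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $Ce^{-ct^2}$, with absolute constants.

### A. Proof of Theorem 2

Constants in this section are absolute. Call a subset of $\mathbb R^D$ *$s$-simple* if membership is determined by the signs of at most $s$ polynomials of degree at most two. Translation preserves this property.

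The next lemma says that simple events reveal little about most signs, even when the events are rare. The number of exceptions does not depend on $n$.

**Lemma 1.** *For every sufficiently large integer $R$ there is a set $J_R$ of at most $DR^4$ indices such that, for all $j\notin J_R$, $j'\ne j$ and $R^{11}$-simple $B$,*
$$\big|\mathbb E\,\sigma_j\sigma_{j'}\mathbf 1_B(W)\big|\le\frac CR\Pr(W\in B)+\frac C{R^9}.\tag{4}$$

*Proof.* Write $W_G=\sum_{i\in G}\sigma_i\psi_i$. Say that a set $G\not\ni j$ *hides* $j$ if
$$|\Pr(W_G\in E)-\Pr(W_G+2\psi_j\in E)|\le\tfrac12\quad\text{for every }R^{35}\text{-simple }E.$$
Put $L=R^3$. Let $J=J_R$ consist of the indices that do not have $L$ pairwise disjoint hiding sets. Empty sets may be repeated.

*Step 1: $J$ is small.* We may assume $x=|J|/D\ge1$. For $G\subseteq J$, let $U(G)$ be the set of $j\in G$ that are not hidden by $G\setminus\{j\}$. For each such $j$ choose a witness $E_j$, and put $Z_j=\mathbf 1\{W_G+\psi_j\in E_j\}$.

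The means of $Z_j$ given $\sigma_j=\pm1$ differ by more than $1/2$. By Pinsker's inequality, the mutual information $I(\sigma_j;Z_j)$ is at least $1/8$. Let $Z=(Z_j)_{j\in U(G)}$. Independence of the signs and the sign pattern bound give
$$\tfrac18|U(G)|\le\sum_{j\in U(G)}I(\sigma_j;Z)\le H(Z)\le D\ln(16eR^{35}x).$$

Color $J$ independently and uniformly with $2L$ colors. Fix $j\in J$ and the colors of the other indices. Fewer than $L$ of the resulting classes hide $j$. So, with probability at least $1/2$, $j$ belongs to $U(G)$ for its own class $G$. Summing over $j$ gives $x\le32R^3\ln(16eR^{35}x)$. Hence $x\le R^4$ for large $R$.

*Step 2: a hiding set supplies a fair coin.* Fix $j\notin J$ and $B$. Put $z=2\psi_j$ and $\eta=R^{-12}$. Let $G$ hide $j$, and let $\nu$ and $\nu'$ be the laws of $W_G$ and $W_G+z$. Set $\mu=(\nu+\nu')/2$ and $f=d\nu/d\mu\in[0,2]$.

There is an algebra $\mathcal F$, generated by at most $\eta^{-2}$ translates of $B$, such that $\bar f=\mathbb E_\mu[f\mid\mathcal F]$ satisfies
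$$\Big|\int_{B+w}(f-\bar f)\,d\mu\Big|\le\eta\quad\text{for all }w.\tag{5}$$
To find it, start from the trivial algebra and adjoin violating translates one at a time. Each raises $\int\bar f^2d\mu$ by more than $\eta^2$, and this integral stays in $[1,2]$.

The set $E=\{\bar f>1\}$ is $R^{35}$-simple, so $\int|\bar f-1|\,d\mu=\nu(E)-\nu'(E)\le1/2$. Thus $\omega=\min\{\bar f,2-\bar f\}\mu$ has mass at least $1/2$. Define the probability measure
$$\tilde\nu=\tfrac12\bar f\mu+\tfrac12\big((2-\bar f)\mu\big)*\delta_{-z}.$$
With $f$ in place of $\bar f$, this formula gives $\nu$. By (5), $\tilde\nu$ and $\nu$ differ by at most $\eta$ on every translate of $B$.

Moreover, $\tilde\nu\ge\omega*\frac12(\delta_0+\delta_{-z})$. So $\tilde\nu$ is the law of a variable $V-\chi\beta z$, where $\chi\in\{0,1\}$, $\Pr(\chi=1)\ge1/2$, and $\beta$ is a fair bit independent of $(V,\chi)$.

*Step 3: adding the coins.* Take $L-1$ disjoint hiding sets that avoid $j'$. Condition on all signs outside them except $\sigma_j$. Let $h_\pm$ be the conditional probability of $W\in B$ when $\sigma_j=\pm1$. Replace the sums over these sets, one at a time, by independent variables from Step 2. This changes $h_\pm$ by at most $L\eta=R^{-9}$.

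The number $T$ of sets with $\chi=1$ is at least $L/4$ outside probability $Ce^{-cL}$. Given all the pairs $(V,\chi)$, the modified sum is $w-Xz$ when $\sigma_j=-1$ and $w-(X-1)z$ when $\sigma_j=1$, where $w$ is fixed and $X\sim\mathrm{Bin}(T,1/2)$.

Let $T\ge L/4$. For $|s-T/2|\le T/R$,
$$\frac{\Pr(X=s+1)}{\Pr(X=s)}=\frac{T-s}{s+1}=1+O(1/R).$$
Both $X$ and $X-1$ lie in this range outside probability $Ce^{-cR}$. Therefore $|h_+-h_-|\le Ch_-/R+CR^{-9}$. The left side of (4) is at most $\frac12\mathbb E|h_+-h_-|$, and $\mathbb Eh_-\le2\Pr(W\in B)$. ∎

We now prove the theorem. Let $R_0=\lceil C(k/D)^{3/2}\rceil$, with $C$ large, and $R_l=2^lR_0$. By adding indices where needed, choose nested sets $J^l\supseteq J_{R_l}$ of size $\min\{n,2DR_l^4\}$. They cover all indices after $O(\ln2n)$ steps. Order the indices by $p_j(W)$ and the tie rule. The intersection of $N$ with any fixed set is a prefix of that set, of length at most $k$.

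*The first set.* A prefix of $J^0$ is determined by its length and the signs of $p_j(w)-\rho$, $j\in J^0$, for some $(w,\rho)\in\mathbb R^{D+1}$. The logarithm of the number of possible prefixes is at most $CD\ln(2k/D)+\ln(k+1)$. Hoeffding's inequality and a union bound give
$$\mathbb E\Big|\sum_{j\in N\cap J^0}\sigma_jc_j\Big|\le C\sqrt{Dk\ln(2k/D)}+Ck^{2/3}.\tag{6}$$

*A later layer.* Let $I=J^{l+1}\setminus J^l$ be nonempty, $R=R_l$, and $M=|I|\le32kR^4$. Let $S(k')$ be the sum of $\sigma_jc_j$ over the first $k'\le\min\{k,M\}$ indices of $I$.

Draw $R^{10}$ independent uniform reference indices from $I$. Estimate the rank of $j$ in $I$ by $M$ times the fraction of references that precede or equal $j$. Let $B_j$ be the set of $w$ for which this estimate is at most $k'+1/2$. Given the references, $B_j$ is $R^{10}$-simple.

Let $\Delta$ be the largest error of the rank estimates at $W$. By [15], $\mathbb E\Delta^2\le M^2/R^{10}\le Ck^2/R^2$. The set $N'=\{j\in I:W\in B_j\}$ differs from the true prefix in at most $4\Delta$ indices. In particular, $\mathbb E|N'|^2\le Ck^2$. Expanding the square and applying (4) to $B_j\cap B_{j'}$ gives
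$$\mathbb E\Big(\sum_{j\in N'}\sigma_jc_j\Big)^2\le\mathbb E|N'|+\frac CR\,\mathbb E|N'|^2+\frac{CM^2}{R^9}\le C\Big(k+\frac{k^2}R\Big).$$
The same bound follows for $\mathbb ES(k')^2$.

Put $Q=\min\{k,R\}^{1/3}$, and round $k'$ down to a multiple of $\lceil k/Q\rceil$. There are at most $Q$ nonzero rounded values, so
$$\mathbb E\max_{k'}|S(k')|\le\frac kQ+C\sqrt{Q\,(k+k^2/R)}\le Ck\,(R^{-1/3}+k^{-1/3}).$$
The sum over the layers is at most $Ck(\sqrt{D/k}+k^{-1/3}\ln2n)$. Adding (6) proves the theorem. ∎

### B. The Upper Bound of Theorem 1

We use a standard packing argument.

**Lemma 2.** *Let $z_1,\dots,z_p\in\mathbb R^m$ lie in a ball of radius $C$, and let $0\le\rho_i\le C$. Suppose that fewer than $k$ other points are at distance less than $\rho_i$ from $z_i$, for each $i$. Then $\sum_i\rho_i\le C'p^{1-1/m}k^{1/m}$.*

*Proof.* No point lies in $k+1$ of the open balls $B(z_i,\rho_i/2)$, since the center of the largest would violate the hypothesis. Comparing volumes gives $\sum_i\rho_i^m\le C''k$. Apply Hölder's inequality. ∎

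Since $\mathrm{err}\le\sqrt m$, we may assume $k\ge\sqrt n$ and $k\ge rm$. Otherwise $\Psi\ge c$. Put $\xi_j=\mathbf y_j-g(\mathbf x_j)$, $d_j=|\hat g(\mathbf x_j)-g(\mathbf x_j)|$ and $d=|\hat g(\mathbf x)-g(\mathbf x)|$. Let $\rho$ be the ideal distance from $\mathbf x$ to its $k$-th ideal neighbor.

The set $N$ minimizes the average learned distance among sets of size $k$. Compare it with the ideal neighbors, using the triangle inequality, Cauchy–Schwarz and the boundedness of $g$. This gives
$$|v-g(\mathbf x)|\le\Big|\frac1k\sum_{j\in N}\xi_j\Big|+2\Big(\frac1k\sum_{j=1}^nd_j^2\Big)^{1/2}+C\min\{1,d\}+\rho.\tag{7}$$

*The radius.* Lemma 2 and exchangeability give $\mathbb E\rho\le C(k/n)^{1/m}$.

*The training error.* The fitted values are $PY$, where $P=KK_r^\dagger$ is a projector of rank at most $r$. Every discarded eigenvalue of $K$ is at most $\operatorname{tr}K/r\le n/r$. By **A1**, $\mathbb E\sum_jd_j^2\le m(4n/r+r)$. The second term of (7) therefore has mean at most $C\Psi$.

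*The query error.* Let $\hat\Sigma$ and $\Sigma$ be defined as in Section 4.4, let $\Pi$ be the retained projector of $\hat\Sigma$, and write $\phi=\phi(\mathbf x)$. Given the images, $\hat g_t(\mathbf x)$ has mean $\langle\Pi g_t,\phi\rangle$ and variance at most $\ell=\langle\phi,\hat\Sigma_r^\dagger\phi\rangle$. Its mean squared bias is at most
$$4\,\mathbb E\|(I-\Pi)\Sigma(I-\Pi)\|\le4\big(1/r+\mathbb E\|\Sigma-\hat\Sigma/n\|\big)\le4(1/r+n^{-1/2}).$$

Put $\Sigma^+=\hat\Sigma+\phi\otimes\phi$ and $h=\langle\phi,(\Sigma^+)_r^\dagger\phi\rangle$, where the truncation depends on $\Sigma^+$ alone. The corresponding values for the $n+1$ images sum to at most $r$, so $\mathbb Eh\le r/n$. We claim that $(1+\ell)(1-h)\le1$.

Suppose first that $\hat\Sigma$ has rank at least $r$. The product $\pi(M)$ of the top $r$ eigenvalues of a positive operator $M$ of finite rank is the maximum of $\det(U^*MU)$ over orthonormal $r$-frames $U$. Insert the retained frames of $\hat\Sigma$ and $\Sigma^+$ in turn. The rank-one determinant formula gives
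$$\pi(\Sigma^+)\ge(1+\ell)\,\pi(\hat\Sigma),\qquad\pi(\hat\Sigma)\ge(1-h)\,\pi(\Sigma^+),$$
which proves the claim. If the rank is smaller and $\phi$ is in the range of $\hat\Sigma$, use that rank in place of $r$. In the remaining case $h=1$.

Thus $\min\{1,\ell\}\le2h$. Since $n^{-1/2}\le1/r+r/n$, we obtain
$$\mathbb E\min\{1,d\}\le C\big(r^{-1/2}+\sqrt{r/n}\big)\le C\Psi.\tag{8}$$

*The selected noise.* Condition on all images and tie-breakers. Let $V$ hold the retained eigenvectors of $K$. Each squared distance to the query is a quadratic polynomial in $V^\top Y$, which has at most $D=rm$ coordinates.

Draw an independent copy $\mathbf y_j'$ of each annotation. By Jensen's inequality, for each tag $t$,
$$\mathbb E\Big|\sum_{j\in N}\xi_{jt}\Big|\le\mathbb E\Big|\sum_{j\in N}(y_{jt}-y'_{jt})\Big|.$$
Generate each pair first, and let a uniform sign $\sigma_j$ decide which member is $\mathbf y_j$. Given the pairs, $V^\top Y$ is a constant plus $\sum_j\sigma_j\psi_j$, and $y_{jt}-y'_{jt}=\sigma_jc_j$ with $|c_j|\le1$. Theorem 2 bounds the mean of the first term of (7) by
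$$C\big(\sqrt{(r/k)\ln(2k/r)}+k^{-1/3}\ln2n\big).$$
As $\sqrt n\le k\le n$, we have $k^{-1/3}\ln2n\le Ck^{-1/4}\le Cn^{1/4}k^{-1/2}\le C\Psi$. Finally, $x\sqrt{\ln(2+1/x)}$ is increasing and $\sqrt{r/k}\le\Psi$. Summing the four bounds proves the theorem. ∎

### C. Proof of Theorem 4

We may assume $k\le n/16$. We keep the notation $\xi_j,d_j,d$, and put
$$\Delta=\|f-g\|_{L^2}+\|f\|/\sqrt{n_s}+(1+\|f\|)\sqrt{n_s/n}.$$

*Step 1: the regression.* Let $\Pi_l$ project on the span of the first $l$ landmarks. The vectors $(I-\Pi_{l-1})\phi(\mathbf x_l)$ are orthogonal and have norm at most one. Bessel's inequality gives
$$\sum_{l\le n_s}|(f-\Pi_{l-1}f)(\mathbf x_l)|^2\le\|f\|^2.$$
Hence some fixed $l$ has $\mathbb E\|f-\Pi_{l-1}f\|_{L^2}^2\le\|f\|^2/n_s$. The function $\Pi_{l-1}f$ lies in $\mathcal V^m$, is bounded by $\|f\|$, and is independent of the non-landmarks. Comparing the least squares fit with it, and adding at most $mn_s$ for noise, gives $\mathbb E\sum_jd_j^2\le Cn\Delta^2$.

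Add the test pair to the sample. Let $\hat g^+$ be the new fit and $h$ the leverage of the test image. The usual update formula is $\hat g^+(\mathbf x)=(1-h)\hat g(\mathbf x)+h\mathbf y$. Treating $h\le1/2$ and $h>1/2$ separately gives
$$\min\{1,d\}\le2|\hat g^+(\mathbf x)-g(\mathbf x)|+Ch.$$
The non-landmarks are exchangeable, and the leverages sum to at most $n_s$. Therefore $\mathbb E\min\{1,d\}\le C\Delta$.

*Step 2: training images and queries are well mixed.* Draw $n$ independent queries and pool them with the training images. A choice of landmarks from the pool and of coefficients for $\hat g$ gives each pooled image an ordered list of the others. By the sign pattern bound, there are at most $n^{Cn_s}$ such systems of lists.

In any system, an image $a$ appears among the first $8k$ entries of at most $Ck$ lists. This is Stone's argument [20, 7]. Cover $\mathbb R^m$ by $C$ cones at $\hat g(a)$ of angular diameter below $60^\circ$. Among any $8k+1$ images in one cone and away from its apex, the farthest is strictly closer to all the others than to $a$. For images at the apex, use the two sides of the tie-breaker of $a$.

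Call an image *bad* if its first $8k$ entries include fewer than $k$ training images. Generate the pool as $n$ pairs, with independent fair bits choosing the training member of each pair. The family of systems does not depend on these bits.

For a fixed system, each image is bad with probability at most $e^{-k}$, by Hoeffding's inequality. Each bit affects at most $L=Ck$ of these events. If $Z$ counts the bad images, Finner's inequality gives $\mathbb Ee^{kZ/L}\le2^{2n/L}$. Summing over the systems and applying Jensen's inequality, the system actually learned satisfies
$$\mathbb EZ\le C(n_s\ln n+n/k).$$
The bad queries thus contribute at most $C\min\{1,\,n_s\ln n/n+1/k\}$ to the mean error.

*Step 3: the other queries.* Let $\Omega_{ij}=1/k$ if query $i$ is not bad and training image $j$ is one of its $k$ neighbors. Otherwise let $\Omega_{ij}=0$. Row sums are at most one, and by Step 2 column sums are at most $C$. Hence $\|\Omega\|\le C$ and $\|\Omega\|_F^2\le n/k$.

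Given the images and tie-breakers, $\Omega$ ranges over at most $n^{Cn_s}$ matrices. Let $\xi^{(t)}$ be the noise vector of tag $t$. Convex concentration and a union bound give
$$\mathbb E\max_\Omega|\Omega\xi^{(t)}|\le\sqrt{n/k}+C\sqrt{n_s\ln n}.$$
So noise contributes at most $C(k^{-1/2}+\sqrt{n_s\ln n/n})$ to the mean error.

For query $\mathbf x_i'$, let $d_i'=|\hat g(\mathbf x_i')-g(\mathbf x_i')|$. Let $\rho_i$ be the smaller of $1$ and the learned distance to the $8k$-th entry of its list. If $\Omega_{ij}>0$, then
$$|g(\mathbf x_j)-g(\mathbf x_i')|\le C\big(d_j+\min\{1,d_i'\}+\rho_i\big).$$
Sum this inequality with weights $\Omega_{ij}/n$. By the column sum bound and Step 1, the first two terms have mean at most $C\Delta$. If $d_i'>1$, then $\rho_i\le\min\{1,d_i'\}$. The remaining queries have bounded scores, so by Lemma 2 their radii contribute at most $C(k/n)^{1/m}$. Adding the bad queries, the noise and this bias proves the theorem. ∎
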